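# A Coupling-Free Proof of the Gaussian Approximation for the Empirical 1-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Imaizumi, Ota and Hamaguchi that approximates the rescaled empirical 1-Wasserstein distance by a Gaussian supremum over neural networks. The original argument combines approximation theory for networks with a Gaussian coupling for empirical processes. We need neither, because each of the two random variables is by itself smaller than the permitted error. The theorem therefore holds for every coupling, for arbitrary network weights, and without an upper bound on the number of parameters. The same estimates show that the theorem does not justify the associated bootstrap test.

## 1. Introduction

The distance $W_1(\mu_n,\mu)$ between a law on $[0,1]^d$ and its empirical measure is a natural statistic for goodness of fit. Its distribution is hard to describe when $d\ge2$. Imaizumi, Ota and Hamaguchi (2022), hereafter IOH, compare it with the supremum $\hat Z_W$ of a Gaussian process indexed by nearly Lipschitz networks with $S$ parameters. Their main result, Theorem 1, bounds the difference between $\sqrt{n/S}\,W_1(\mu_n,\mu)$ and $\hat Z_W$ by a multiple of $(S/n)^{1/6}\log n$.

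Their proof has two substantial parts. The first approximates every Lipschitz function by a nearly Lipschitz network, using mollification, quadrature and the construction of Schmidt-Hieber (2020). The second applies the coupling theorem of Chernozhukov, Chetverikov and Kato (2014).

In this study, we replace both parts by the inequality $|a-b|\le|a|+|b|$. One second-moment estimate on dyadic cubes bounds the Wasserstein distance and the coarse part of the Gaussian process. Dudley's entropy inequality bounds the rest.

Our contributions are the following.

1. We prove Theorem 1 of IOH under weaker hypotheses, without constructing an approximating network or a coupling.
2. We strengthen its conclusion to a bound in expectation that is uniform in $\mu$ and holds for every joint law.
3. We show that the anti-concentration assumption used in IOH to derive tests cannot hold uniformly in $n$, and that the one-sample test can have type I error one.

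### 1.1. Notation

Fix $d\ge1$ and $K\ge1$, and put $D=\max\{d,2\}$. The letter $C$ denotes positive constants depending only on $d$ and $K$. We write $\nu f=\int f\,d\nu$. The packing number $M(\varepsilon,\mathcal G,\nu)$ is the largest size of a subset of $\mathcal G$ whose elements are pairwise more than $\varepsilon$ apart in $L^2(\nu)$.

Suprema of processes over classes of continuous functions are taken over a countable, uniformly dense subclass. For separable versions of the processes below, this changes nothing almost surely. Appendix A states the two classical inequalities we use, and Appendix B contains the proofs.

## 2. Preparation

Let $\mu$ be a Borel probability measure on $\mathcal X=[0,1]^d$, and let $\mu_n$ be the empirical measure of independent observations $X_1,\dots,X_n\sim\mu$. The distance $W_1(\mu_n,\mu)$ is the least mean Euclidean distance under a coupling of these two measures.

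### 2.1. Definitions and Problem Formulation

**Dual form.** Let $\mathcal L_\gamma$ consist of the continuous functions $f:\mathcal X\to[0,1]$ with $|f(x)-f(y)|\le\|x-y\|_2+\gamma$ for all $x,y$. By Kantorovich–Rubinstein duality, $W_1(\mu_n,\mu)$ is the supremum of $\mu_nf-\mu f$ over 1-Lipschitz $f$. For such $f$ we have $(f-\min f)/\sqrt d\in\mathcal L_0$, so
$$W_1(\mu_n,\mu)\le\sqrt d\,\sup_{f\in\mathcal L_0}|\mu_nf-\mu f|.\tag{1}$$

**Networks.** Let $\Xi(L,S)$ be the class of functions $f:\mathcal X\to[0,1]$ of the form
$$h_0=x,\qquad h_\ell=(A_\ell h_{\ell-1}+b_\ell)_+\quad(1\le\ell\le L),\qquad f(x)=A_{L+1}h_L+b_{L+1},$$
where the matrices and vectors have $S$ nonzero entries in total. The widths and the magnitudes of the entries are unrestricted. Put $\mathcal F=\Xi(L,S)\cap\mathcal L_\gamma$, which is the class $\Xi^{\mathrm{Lip},\gamma}(L,S)$ of IOH.

**Problem formulation.** Let $G_W$ be the centered Gaussian process on $\mathcal F$ with covariance $S^{-1}\mu(fg)$, and set
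$$Z_n=\sqrt{n/S}\;W_1(\mu_n,\mu),\qquad \hat Z_W=\sup_{f\in\mathcal F}G_W(f),\qquad \sigma^2=\sup_{f,g\in\mathcal F}\mu(fg).$$
The constant function $1$ lies in $\mathcal F$: take all matrices zero, $b_{L+1}=1$, and $S-1$ nonzero hidden biases. Hence $\sigma^2=1$.

IOH take $\gamma=O(S^{-1/d})$, $L=O(\log^2n)$ and
$$n^{2d/(2d+3)}\log^{1/3}n\ll S\ll n/\log^6n .$$
Their Theorem 1 asserts that, for a suitable coupling and some $c>0$,
$$\Pr\Big(|Z_n-\hat Z_W|\le c\,\sigma^2(S/n)^{1/6}\log n\Big)\to1.\tag{2}$$

### 2.2. Related Work

**Inference with Wasserstein distances.** We know of no proof of (2) other than the original. Limit theorems are surveyed by del Barrio et al. (2025). Feng and Mordant (2026) and Feng (2026) obtain null limits for the centered quadratic cost on the torus. Hu and Lin (2026) remark that the rate in IOH worsens with the dimension, and they develop a test based on projections. These results concern statements other than (2).

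**Dyadic estimates.** Multiscale upper bounds for $\mathbb EW_1(\mu_n,\mu)$ go back to Dudley (1969), as does the lower bound used in Section 4. See also Weed and Bach (2019). Our Lemma 1 adapts the dual form of the argument in Kloeckner (2018, Section 2), who points out that only the mean discrepancies of the cubes matter.

**Capacity of networks.** Lemma 2 is of a known type. Its proof combines the layerwise counting of Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019) with the sampling argument of Dudley (1978). Ma, Wang and Samworth (2025) give a related bound for sparse networks.

What is new here is the observation that these size estimates already imply (2).

## 3. Non-Asymptotic Approximation

We assume only that
$$1\le L\le K\log^2n,\qquad 0\le\gamma\le KS^{-1/d},\qquad S\ge n^{2d/(2d+3)}.\tag{3}$$
The hypotheses of IOH imply (3) for some $K$ and all large $n$. The argument has three steps.

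**Step (i). Averaging over dyadic cubes.** Let $\nu$ be a probability measure on $\mathcal X$. Call a centered process $T$, indexed by bounded Borel functions, *$\nu$-bounded* if
$$T(af+bg)=aT(f)+bT(g)\ \text{ a.s.},\qquad \mathbb E\,T(f)^2\le\nu(f^2).$$
The empirical process $\sqrt n(\mu_n-\mu)$ is $\mu$-bounded. So is the Gaussian process with covariance $\mu(fg)$, whose restriction to $\mathcal F$ has the law of $\sqrt S\,G_W$.

**Lemma 1.** *Let $k\ge2$ and $0\le\gamma\le Kk^{-1/D}$. There is a finite partition of $\mathcal X$ whose conditional expectation operator $P$ under $\nu$ satisfies:*

*(a) $|f-Pf|\le Ck^{-1/D}$ $\nu$-a.e., for every $f\in\mathcal L_\gamma$;*

*(b) $\mathbb E\sup_{f\in\mathcal L_\gamma}|T(Pf)|\le Ck^{1/2-1/D}\log k$, for every $\nu$-bounded $T$.*

Take $k=n$, $\gamma=0$, $\nu=\mu$ and $T=\sqrt n(\mu_n-\mu)$. By (a), almost surely $|(\mu_n-\mu)(f-Pf)|\le Cn^{-1/D}$. Then (1) and (b) give
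$$\mathbb E\,W_1(\mu_n,\mu)\le Cn^{-1/D}\log n.\tag{4}$$

**Step (ii). The Gaussian remainder.** For a Gaussian process, the remainders $f-Pf$ are controlled by counting networks.

**Lemma 2.** *If $S\ge D$ and $1\le L\le S$, then for every $\nu$ and $0<\varepsilon\le1$,*
$$\log M(\varepsilon,\Xi(L,S),\nu)\le CSL\log(S/\varepsilon).$$

**Lemma 3.** *Assume (3) and $n\ge n_0(d,K)$. For every $\nu$ and every $\nu$-bounded Gaussian process $T$,*
$$S^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}|T(f)|\le CS^{-1/D}\log^{3/2}S.$$
*In particular, the right side bounds $\mathbb E|\hat Z_W|$.*

**Step (iii). Comparing exponents.** The lower bound on $S$ in (3) makes both $Z_n$ and $\hat Z_W$ smaller than the error allowed in (2).

**Theorem 1.** *Assume (3) and $n\ge n_0(d,K)$. For every $\mu$,*
$$\mathbb EZ_n+\mathbb E|\hat Z_W|\le C(S/n)^{1/6}.\tag{5}$$
*Consequently, for every coupling of $Z_n$ and $\hat Z_W$ and every $c>0$,*
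$$\Pr\Big(|Z_n-\hat Z_W|>c\,\sigma^2(S/n)^{1/6}\log n\Big)\le\frac{C}{c\log n}.\tag{6}$$

This proves (2) in every dimension and throughout the parameter range of IOH.

## 4. Implications for Hypothesis Tests

This section is not needed for Theorem 1. It shows that (2) cannot in general be upgraded to an approximation of distribution functions.

**Anti-concentration.** Assumption 1 of IOH requires $\Pr(r\le Z_n\le r+\delta)\le C_r\delta$. They apply it with $\delta\to0$ as $n\to\infty$, so $C_r$ must be independent of $n$ and $\delta$. In their range $S/n\to0$, and (5) gives $\Pr(0\le Z_n\le\delta)\to1$ for every $\delta>0$. Thus no $\mu$ satisfies the assumption in this form. Under this reading, their Corollary 1 and Theorems 2–4, which all assume it, hold vacuously.

**One-sample test.** With independent standard normal multipliers $\xi_i$, let
$$\tilde Z_W=\sup_{f\in\mathcal F}\frac1{\sqrt{nS}}\sum_{i=1}^n\xi_i\big(f(X_i)-\mu_nf\big).$$
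Under the null hypothesis, the test of IOH rejects when $Z_n$ reaches the $(1-\alpha)$-quantile of $\tilde Z_W$ given the sample.

**Corollary 1.** *Let $d\ge3$, let $\mu$ have a bounded density, and let $S=\lceil n^a\rceil$ with $2d/(2d+3)<a<1$. Take $L$ and $\gamma$ as in (3). Then*
$$\sup_z\big|\Pr(Z_n\le z)-\Pr(\hat Z_W\le z)\big|\to1.$$
*Moreover, for each $\alpha\in(0,1)$ and all large $n$, the test rejects the true null hypothesis with probability one.*

The corollary concerns the test with the exact suprema defined above.

## 5. Conclusion

The Gaussian approximation of IOH follows from separate bounds on its two terms, without approximation theory for networks or a Gaussian coupling. Its error allowance exceeds both terms, so calibrating a test requires information on a finer scale.

## Appendix A. Supportive Results

**Theorem A (Dudley's inequality).** *Let $R$ be a centered Gaussian process on a countable class $\mathcal G\subset L^2(\nu)$. Suppose $\mathbb ER(f)^2\le\delta^2$ and $\mathbb E(R(f)-R(g))^2\le\nu((f-g)^2)$ for all $f,g\in\mathcal G$. Then*
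$$\mathbb E\sup_{f\in\mathcal G}|R(f)|\le C\int_0^\delta\sqrt{1+\log M(\varepsilon,\mathcal G,\nu)}\,d\varepsilon.$$

This is Corollary 2.2.8 of van der Vaart and Wellner (1996), applied to the intrinsic metric of $R$, which has diameter at most $2\delta$.

**Theorem B (Warren's bound).** *Let $p_1,\dots,p_r$ be real polynomials of degree at most $q$ in $S$ variables, where $q\ge1$ and $r\ge S$. As $\theta$ ranges over $\mathbb R^S$, the vector $(\mathbf 1\{p_i(\theta)>0\})_{i\le r}$ takes at most $2(2erq/S)^S$ values.*

This form of the result of Warren (1968) is Lemma 1 of Bartlett, Maiorov and Meir (1998). It is needed only to allow unbounded weights; see Remark 1.

## Appendix B. Proofs

### B.1. Proof of Lemma 1

Choose $J$ with $k^{1/D}\le2^J<2k^{1/D}$. Let $P_j$ be conditional expectation under $\nu$ given the partition $\mathcal Q_j$ of $\mathcal X$ into $2^{jd}$ dyadic cubes. Put $P=P_J$ and $P_{-1}=0$.

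For $0\le j\le J$, the oscillation of $f\in\mathcal L_\gamma$ on a cube of $\mathcal Q_j$ is at most $\sqrt d\,2^{-j}+\gamma\le C2^{-j}$. Hence $|f-P_jf|\le C2^{-j}$ $\nu$-a.e., which gives (a).

It follows that $P_jf-P_{j-1}f$ equals, $\nu$-a.e., a step function on $\mathcal Q_j$ bounded by $C2^{-j}$. For $j=0$ this holds because $0\le f\le1$. By linearity, almost surely
$$\sup_{f\in\mathcal L_\gamma}|T(Pf)|\le C\sum_{j=0}^J2^{-j}\sum_{Q\in\mathcal Q_j}|T(\mathbf 1_Q)|.$$
By Cauchy–Schwarz, the inner sum has mean at most $\sum_Q\sqrt{\nu(Q)}\le2^{jd/2}\le2^{jD/2}$. The right side therefore has mean at most $C(J+1)2^{J(D/2-1)}$, which gives (b). ∎

### B.2. Proof of Lemma 2

A hidden unit whose incoming weights and bias all vanish outputs zero. By deleting or adding such units, we may give every hidden layer exactly $S$ units. There are then at most $4S^3$ parameter positions. So there are at most $(4S^3)^S$ choices of $S$ positions that contain all the nonzero parameters.

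Fix one such choice, with parameter vector $\theta\in\mathbb R^S$, and fix $m$ points $(x_i,t_i)\in\mathcal X\times[0,1]$. Suppose we prescribe which units below layer $\ell$ are active at each $x_i$. The inputs to layer $\ell$ are then $mS$ polynomials in $\theta$ of degree at most $\ell\le2S$. By Theorem B they have at most $2(4emS)^S$ sign patterns. At the output layer, the same bound applies to the $m$ polynomials $f(x_i)-t_i$, padded with zero polynomials. Multiplying over layers and summing over choices of positions, the vector $(\mathbf 1\{f(x_i)>t_i\})_{i\le m}$ takes at most
$$(4S^3)^S(8emS)^{S(L+1)}\le(mS)^v,\qquad v=17SL,\tag{7}$$
values as $f$ ranges over $\Xi(L,S)$.

Now let $f_1,\dots,f_N\in\Xi(L,S)$, with $N\ge2$, be pairwise more than $\varepsilon$ apart in $L^2(\nu)$. Put $u=\log N$ and $m=\lceil2u/\varepsilon^2\rceil\le4u/\varepsilon^2$. Draw the $(x_i,t_i)$ independently from $\nu\otimes\mathrm{Unif}[0,1]$. For $a\ne b$, each point gives $f_a$ and $f_b$ different indicators with probability
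$$\nu|f_a-f_b|\ge\nu((f_a-f_b)^2)>\varepsilon^2.$$
Since $\binom N2e^{-m\varepsilon^2}<1$, some realization distinguishes all pairs. By (7) and $\log x\le x$,
$$u\le v\log\frac{4Su}{\varepsilon^2}=v\log\frac u{2v}+v\log\frac{8Sv}{\varepsilon^2}\le\frac u2+v\log\frac{8Sv}{\varepsilon^2}.$$
As $v\le17S^2$, we obtain $u\le CSL\log(S/\varepsilon)$. ∎

**Remark 1 (Bounded weights).** The entropy bound that IOH quote from Schmidt-Hieber (2020) concerns parameters in $[-1,1]$. For that subclass, his rounding argument replaces the last two paragraphs. By induction, the values in layer $\ell$ are bounded by $(S+1)^\ell$, and they move by at most $\ell(S+1)^\ell\eta$ when each parameter moves by at most $\eta$. Taking $\eta=\varepsilon/((L+1)(S+1)^{L+1})$ gives $M\le(4S^3)^S\lceil2/\eta\rceil^S$, as required.

### B.3. Proof of Lemma 3

By (3), $S\ge n^{2/5}$. Thus $L\le C\log^2S$, and Lemma 2 applies for large $n$. Since $\gamma\le KS^{-1/D}$, we may take $P$ from Lemma 1 with $k=S$. Set $R(f)=T(f-Pf)$.

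By Lemma 1(a), $\mathbb ER(f)^2\le\delta^2$ with $\delta=CS^{-1/D}$, and $\delta\le1$ for large $n$. Since $I-P$ is an orthogonal projection in $L^2(\nu)$, we also have $\mathbb E(R(f)-R(g))^2\le\nu((f-g)^2)$. Theorem A, Lemma 2 and Jensen's inequality give
$$\mathbb E\sup_{f\in\mathcal F}|R(f)|\le C\int_0^\delta\sqrt{SL\log(S/\varepsilon)}\,d\varepsilon\le C\delta\sqrt{SL\log(eS/\delta)}\le CS^{1/2-1/D}\log^{3/2}S.$$
Finally, $T(f)=T(Pf)+R(f)$, and Lemma 1(b) bounds the first term. ∎

### B.4. Proof of Theorem 1

Put $p=d+3/2$. Since $p>D$, the logarithms in (4) and Lemma 3 can be absorbed:
$$\mathbb EZ_n\le C(n/S)^{1/2}\,n^{-1/p},\qquad \mathbb E|\hat Z_W|\le CS^{-1/p}.$$
The condition $S\ge n^{2d/(2d+3)}$ is equivalent to
$$n^{-1/p}\le(S/n)^{2/3}.$$
Hence $\mathbb EZ_n\le C(S/n)^{1/6}$. Also $S\ge n^{1/4}$, so $S^{-1/p}\le n^{-1/(4p)}\le(S/n)^{1/6}$. This proves (5).

Under any coupling, $|Z_n-\hat Z_W|\le Z_n+|\hat Z_W|$. Markov's inequality and $\sigma^2=1$ now give (6). ∎

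### B.5. Proof of Corollary 1

Let $B$ bound the density, and put $r=\frac12(2Bn)^{-1/d}$. The balls of radius $r$ around the observations have total $\mu$-mass at most $Bn(2r)^d=1/2$. Every transport to $\mu_n$ thus moves at least half the mass a distance at least $r$. So, for every sample,
$$Z_n\ge t_n:=\tfrac r2\sqrt{n/S}.$$

Given the sample, $f\mapsto n^{-1/2}\sum_i\xi_i(f(X_i)-\mu_nf)$ is a $\mu_n$-bounded Gaussian process. By Lemma 3 and Markov's inequality, both $\Pr(\hat Z_W>t_n/2)$ and $\Pr(\tilde Z_W>t_n/2\mid X_1,\dots,X_n)$ are at most
$$CB^{1/d}(S/n)^{1/2-1/d}\log^{3/2}S\to0.$$
Taking $z=t_n/2$ proves the first claim. Once this bound is below $\alpha$, the bootstrap quantile is at most $t_n/2<Z_n$ for every sample, which proves the second. ∎
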